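# Exact oracle constants for the Fourier strategy in the Aalen multiplicative intensity model

Claude

*Autonomous unpublished manuscript*

Reynaud-Bouret (2006) estimates the intensity of a counting process by selecting among random predictable models. We determine how close to the oracle one can come for her nested Fourier models. The exposure is bounded by $A$, the intensity is bounded and has integral bounded away from zero, and the remainder is allowed any order strictly between $(\ln A)^5/A$ and $A^{-1/2}$. For a penalty equal to $d>1$ times the estimated variance, the best leading constant is $\max\{(1+\sqrt d)^2,(\sqrt d-1)^{-2}\}$. Mallows' choice $d=2$ is thus optimal, but its constant is $3+2\sqrt2$. The best constant is $3\sqrt3/(3\sqrt3-4)$ over all randomized selection rules, and $4$ over all estimators. For aggregated processes, by contrast, Mallows' choice has constant one. The lower bounds use processes with nearly constant intensity and exposure, in which feedback aligns the signal with the noise on a band of frequencies.

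Keywords: counting processes; feedback; lower bounds; Mallows' heuristic; model selection; predictable models

## 1. Introduction

### 1.1. The bibliographical context

In the Aalen model, events occur at a rate which is the product of an unknown function of time and an observed exposure. Formally, a counting process $N$ on $[0,1]$ has compensator

$$\mathrm d\Lambda_t=Y_t\,s(t)\,\mathrm dt, \tag{1.1}$$

where $Y\ge0$ is predictable and $s$ is deterministic (Andersen *et al.* 1993). We observe $N$ and $Y$. The mechanism that produces $Y$ is left unspecified.

A constant $Y$ gives a Poisson process. We call $N$ *aggregated* if it is a sum of independent individual processes with exposures in $[0,1]$, as in the right-censoring model. Model (1.1) also covers interacting populations, and studies in which recruitment reacts to the events already recorded.

To treat processes which are not aggregated, Reynaud-Bouret (2006) introduced *predictable models*, spanned by the elements of an orthonormal basis divided by $\sqrt Y$. Her Theorem 2 bounds the risk of the selected estimator by a multiple of the best sum of bias and penalty. For the Fourier basis, her penalty exceeds the variance by a logarithmic factor. She supports a penalty of twice the variance by the heuristic of Mallows (1973), and leaves the best calibration open.

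In classical regression this heuristic is right: it reaches the risk of the best model with leading constant one (Shibata 1981; Li 1987; Kneip 1994; Birgé and Massart 2007; see the survey of Arlot 2019). Constant one is also attainable for a deterministic signal in semimartingale noise (Konev and Pergamenshchikov 2012). Later oracle inequalities for counting processes use deterministic dictionaries (Comte *et al.* 2011; Gaïffas and Guilloux 2012; Hansen *et al.* 2015). Some have constant one in front of the bias, but they do not identify the best constant in front of the variance.

The purpose of this paper is to show that constant one is out of reach for the predictable Fourier models, and to find the constants which replace it.

The closest lower bounds we know concern regression with adaptive design (Khamaru *et al.* 2021; Lattimore 2023; Chen *et al.* 2026). There, feedback acts through a random Gram matrix and inflates the estimation error within one model. Here the Gram matrix is the identity and each model has its usual variance. The whole cost lies in comparing models. Privault and Réveillac (2008) study Stein estimation of an adapted drift, but not its comparison with an oracle. A gap between selection and unrestricted estimation, similar to the one found below, occurs for densities in total variation (Bousquet *et al.* 2019).

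### 1.2. General tools

**Assumption 1.** *For an integer $A\ge3$ and constants $0<r\le R$, one has $0\le Y\le A$, $0\le s\le R$ and $\bar s:=\int_0^1s\ge r$.*

Only $A$ is known. The loss is the random norm $\|f\|_{\rm rand}^2=A^{-1}\int_0^1f^2Y\,\mathrm dt$. Let $J_t=\mathbb 1_{Y_t>0}$, with the convention $0/0=0$. The martingale

$$W_t=\int_0^t\frac{J_u}{\sqrt{Y_u}}\,(\mathrm dN_u-Y_us(u)\,\mathrm du)$$

has bracket $\mathrm d\langle W\rangle_t=J_ts(t)\,\mathrm dt$.

We group the Fourier basis by frequency: $\varphi_0=1$ and $\varphi_j(t)=\sqrt2(\cos2\pi jt,\sin2\pi jt)$ for $j\ge1$. The squared Euclidean norm $|\varphi_j(t)|^2=\delta_j$ does not depend on $t$, with $\delta_0=1$ and $\delta_j=2$ otherwise. Set

$$X_j=\int_0^1\varphi_j\frac{J}{\sqrt Y}\,\mathrm dN=\theta_j+\xi_j,\qquad\theta_j=\int_0^1\varphi_j\,s\sqrt Y\,\mathrm dt,\qquad\xi_j=\int_0^1\varphi_j\,\mathrm dW .$$

For an interval $I$ of integers, write $\|a\|_I^2=\sum_{j\in I}|a_j|^2$ and $D(I)=\sum_{j\in I}\delta_j$. Let $D_k=2k+1$ for $k\ge0$, and $D_{-1}=0$.

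The projection estimators of the *Fourier strategy* are

$$\hat s_k=\frac J{\sqrt Y}\sum_{0\le j\le k}X_j\cdot\varphi_j,\qquad-1\le k\le A,$$

where $\hat s_{-1}=0$. By Parseval's identity,

$$A\Big\|s-\frac J{\sqrt Y}\sum_ja_j\cdot\varphi_j\Big\|_{\rm rand}^2\le\|\theta-a\|^2, \tag{1.2}$$

with equality when $Y$ does not vanish. Define

$$b_k=\|\theta\|^2_{(k,\infty)},\qquad\ell_k=\|\xi\|^2_{[0,k]}+b_k,\qquad\mathcal R_k=\frac{\mathbb E(b_k)+\bar sD_k}A .$$

If $Y$ does not vanish, the loss of $\hat s_k$ is $\ell_k/A$ and its risk is exactly $\mathcal R_k$. We look for the smallest $C$ such that an estimator $\check s$ satisfies

$$\mathbb E\|s-\check s\|^2_{\rm rand}\le C\min_k\mathcal R_k+\frac{\rho_A}A . \tag{1.3}$$

The answer depends on the fluctuation of the exposure,

$$V(Y)=\int_0^1\operatorname{Var}\big(\sqrt{Y_t}\big)\,\mathrm dt\le A .$$

For an aggregated process $V(Y)\le1$, because $\operatorname{Var}(\sqrt{Y_t})\le\operatorname{Var}(Y_t)/\mathbb E(Y_t)\le1$.

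Section 2 gives oracle inequalities for three estimators. Section 3 presents the example and the matching lower bounds, which are our main results. The longer proofs are in Section 4.

## 2. Penalized projection estimators

### 2.1. Three strategies

Let $\hat v_0=\int_0^1JY^{-1}\mathrm dN$ be the Nelson–Aalen estimator of $\bar s$. Put $\eta=1/\ln A$ and $\hat v=\hat v_0+\eta$. For $d>0$, let $\hat k(d)$ be the largest minimizer over $-1\le k\le A$ of

$$\operatorname{crit}_d(k)=-\|X\|^2_{[0,k]}+d\,\hat vD_k .$$

Up to the factor $A$, this is the least-squares criterion with penalty $d\hat vD_k/A$. The *penalized estimator* is $\tilde s_d=\hat s_{\hat k(d)}$. For $d>1$, set

$$C(d)=\max\big\{(1+\sqrt d)^2,\ (\sqrt d-1)^{-2}\big\}.$$

The minimum of this function is $C(2)=3+2\sqrt2\approx5.83$.

The second strategy draws the penalty at random. On $(0,2)$, the function

$$\psi(x)=\frac1{x(x+2)}+\frac{(x-1)^2}{x(2-x)}=\frac4{x(4-x^2)}-1 \tag{2.1}$$

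has its minimum at $x=2/\sqrt3$. This minimum is $1/\kappa$, where $\kappa=4/(3\sqrt3-4)$. Set

$$C_*=1+\kappa=\frac{3\sqrt3}{3\sqrt3-4}\approx4.34 .$$

Let $T>0$ be independent of the process, with $\mathbb P(T>x)=1\wedge\kappa/(x^2+2x)$. The *randomized estimator* is $\tilde s_{\rm ran}=\tilde s_{T^2}$. It is still one of the $\hat s_k$.

The *averaged estimator* is $\tilde s_{\rm av}=\int_1^\infty\tilde s_u\,u^{-2}\,\mathrm du$. The proof of Theorem 1 shows that it applies to $X$ the monotone shrinkage of Beran and Dümbgen (1998).

### 2.2. Control of the chi-square statistic

Second moments are enough for our purpose. We use a weighted form of the Rademacher–Menshov inequality.

**Lemma 1.** *Let $0=a_0\le\dots\le a_n$ and $S_0=0$. Suppose that $\mathbb E(S_l-S_k)^2\le a_l-a_k$ for $k\le l\le n$. Then*

$$\mathbb E\max_{l\le n}\frac{S_l^2}{1+a_l}\le2(1+\log_2n)^2\big(1+\log_2(1+a_n)\big).$$

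*Proof.* Let $p=1+\lfloor\log_2n\rfloor$. Each $(0,l]$ is a union of at most $p$ dyadic intervals, and there are $p$ possible lengths. The Cauchy–Schwarz inequality therefore gives $\mathbb E\max_{l\le m}S_l^2\le p^2a_m$. Hence each group of indices $\{l:2^i\le1+a_l<2^{i+1}\}$ contributes at most $2p^2$. □

**Proposition 1.** *Let $Q_k=\|\xi\|^2_{[0,k]}-\hat v_0D_k$ and $\Delta=\max_{0\le k\le A}Q_k^2/D_k$. Under Assumption 1, $\mathbb E(\Delta)\le cR^2\ln^3A$ for an absolute constant $c$.*

*Proof.* We have $[W]_1=\hat v_0$ and $|\varphi_j|^2=\delta_j$. Integration by parts gives, for $k<l$,

$$Q_l-Q_k=2\int_0^1\sum_{k<j\le l}\varphi_j(t)\cdot\Big(\int_0^{t-}\varphi_j\,\mathrm dW\Big)\mathrm dW_t .$$

Apply the Itô isometry twice, using $\mathrm d\langle W\rangle\le R\,\mathrm dt$:

$$\mathbb E(Q_l-Q_k)^2\le4R^2\iint_{u<t}\Big(\sum_{k<j\le l}\varphi_j(t)\cdot\varphi_j(u)\Big)^2\mathrm du\,\mathrm dt=2R^2(D_l-D_k).$$

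Lemma 1 concludes the proof. □

In particular, $|Q_l|\le\eta D_l+\Delta/(4\eta)$. Setting $e_k=2\eta D_k+\Delta/(2\eta)$, we deduce that

$$\|\xi\|_I^2\le\hat vD(I)+e_k\qquad\text{for every }I=(l,m]\subset[0,A]\text{ with }l\le k. \tag{2.2}$$

### 2.3. Oracle inequalities

**Theorem 1.** *Let Assumption 1 hold and let $d>1$. There is a constant $c=c(d,r,R)$ such that, with $\varepsilon_A=c/\sqrt{\ln A}$,*

$$\mathbb E\|s-\tilde s_d\|^2_{\rm rand}\le(C(d)+\varepsilon_A)\min_k\mathcal R_k+\frac{c\ln^5A}A, \tag{2.3}$$

$$\mathbb E\|s-\tilde s_{\rm ran}\|^2_{\rm rand}\le(C_*+\varepsilon_A)\min_k\mathcal R_k+\frac{c\ln^5A}A, \tag{2.4}$$

$$\mathbb E\|s-\tilde s_{\rm av}\|^2_{\rm rand}\le(1+\varepsilon_A)\min_k\frac{\mathbb E(b_k)+4\bar sD_k}A+\frac{c\ln^5A}A . \tag{2.5}$$

Compared with Theorem 2 of Reynaud-Bouret (2006), the logarithms have moved from the penalty to the remainder. This makes the question of the best constant meaningful.

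When the exposure fluctuates little, Mallows' heuristic is correct.

**Theorem 2.** *Under Assumption 1, there is a constant $c=c(r,R)$ such that, for all $\varepsilon\in(0,1)$,*

$$\mathbb E\|s-\tilde s_2\|^2_{\rm rand}\le\Big(1+\varepsilon+\frac c{\ln A}\Big)\min_k\mathcal R_k+c\,\frac{V(Y)+\ln^4A}{\varepsilon A}.$$

## 3. Lower bounds

### 3.1. Two processes which cannot be told apart

Mallows' heuristic neglects the cross term $\sum_{j\in I}\theta_j\cdot\xi_j$. The proof of Theorem 1 bounds it by the Cauchy–Schwarz inequality. This looks wasteful, since $\xi_j$ depends on the noise over all of $[0,1]$ while $s\sqrt Y$ cannot anticipate that noise. Nevertheless, equality can nearly hold, with either sign, and the data need not reveal the sign.

For $\alpha\in(0,1)$, let $\mathcal P_A(\alpha,V)$ be the class of models (1.1) in which $Y$ is integer-valued and predictable for the natural filtration of $N$, and

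$$|s-1|\le\alpha,\qquad|2Y/A-1|\le\alpha,\qquad V(Y)\le V .$$

All limits below are taken as $A\to\infty$.

**Proposition 2.** *Let $x>0$. Let $K=K_A\to\infty$ be integers with $K=o(V_A\wedge\sqrt A)$. There are $\alpha_A\to0$, non-negative integers $k_0=o(K)$ and, for large $A$, two priors on $\mathcal P_A(\alpha_A,V_A)$ whose mixtures $\mathbb P_+$ and $\mathbb P_-$ have the following properties.*

(a) *The total variation distance between the two laws of $(N,Y)$ tends to zero.*

(b) $\mathbb E_\pm\big(\|\theta-(\pm x-1)\xi\|^2_{(k_0,K]}+b_K\big)=o(K)$.

On the band $(k_0,K]$, we thus have $X\approx x\xi$ under $\mathbb P_+$ and $X\approx-x\xi$ under $\mathbb P_-$.

The construction rests on a classical fact: a causal filter can approximate any frequency response, provided it is left free on some band (see Krein and Nudel'man 1975). The price is a large response on that band, as in the waterbed effect of control theory (Bode 1945). We take the frequencies below $k_0$ as the free band. They belong to every competitive model, so the size of the signal there has no effect on the risk.

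### 3.2. Optimality of the constants

An estimator is a measurable function of $N$, $Y$ and an independent randomization.

**Theorem 3.** *Fix $\alpha\in(0,1)$, and let $\ln^5A\le\rho_A=o(V_A\wedge\sqrt A)$. Suppose that estimators $\check s$ satisfy (1.3), with a fixed $C\ge0$, on all of $\mathcal P_A(\alpha,V_A)$ for all large $A$.*

(i) *If $\check s=\tilde s_d$ for a fixed $d>0$, then $d>1$ and $C\ge C(d)$.*

(ii) *If $\check s=\hat s_{\check k}$ for any selection rule $\check k$, then $C\ge C_*$.*

(iii) *In all cases $C\ge4$. This remains true if $C\min_k\mathcal R_k$ is replaced by $\min_k\{C'\mathbb E(b_k)+C\bar sD_k\}/A$, for any fixed $C'\ge0$.*

Call $C$ *admissible* if (1.3) holds, for all large $A$, for all processes satisfying Assumption 1 and $V(Y)\le V_A$. The choice $V_A=A$ puts no restriction on $V(Y)$. Theorems 1–3 combine as follows.

**Corollary 1.** *Let $r<1<R$ and $\ln^5A=o(\rho_A)$.*

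*If $V_A=o(\rho_A)$, every $C>1$ is admissible for $\tilde s_2$.*

*If $\rho_A=o(V_A\wedge\sqrt A)$, the infimum of the admissible constants is $C(d)$ for $\tilde s_d$ with $d>1$. It is $C_*$ over all randomized selection rules, and $4$ over all estimators.*

### 3.3. Conclusion

The proof of Theorem 2 of Reynaud-Bouret (2006) gives a constant of order $(\sqrt d-1)^{-2}$ as $d\downarrow1$. For penalties linear in the dimension, Theorem 3 shows that this order cannot be improved. The calibration $d=2$ survives, but for a new reason: it equalizes the worst cases of underfitting and overfitting. By (2.5) and Theorem 3(iii), feedback multiplies the variance term by exactly four and need not affect the bias term.

The lower bounds have limits. They do not cover remainders of order $A^{-1/2}$ or larger, or localized bases such as wavelets. In (ii) and (iii), the intensity is a step function with many steps, and the unknown rule generating $Y$ is tied to it. Part (i) already holds with $s\equiv1$, as noted at the end of Section 4.

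## 4. Proofs of the main results

**Proof of Theorem 1.** Fix $k$. Write $v=\hat v$, $e=e_k$ and $G=b_k+vD_k$. We first bound each loss pathwise.

*The penalized estimator.* Let $m=\hat k(d)$. If $m\le k$, put $I=(m,k]$. Then $\|X\|_I^2\le dvD(I)$, so (2.2) gives $\|\theta\|_I^2\le(1+\sqrt d)^2(vD(I)+e)$. Hence

$$\ell_m\le vD_m+e+\|\theta\|_I^2+b_k\le C(d)(G+2e).$$

If $m>k$, put $I=(k,m]$. Then

$$\sqrt{dvD(I)}\le\|X\|_I\le\|\theta\|_I+\sqrt{vD(I)}+\sqrt e,$$

so that $vD(I)\le C(d)(\|\theta\|_I+\sqrt e)^2$. Moreover, $\ell_m\le vD_k+vD(I)+e+b_m$. In both cases,

$$\ell_m\le C(d)\big(G+2\sqrt{Ge}+2e\big). \tag{4.1}$$

*Two summation rules.* Consider the least concave majorant of the points $(D_l,\|X\|^2_{[0,l]})$, $-1\le l\le A$. Let $vx_j^2$, with $x_j\ge0$, be its slope on $[D_{j-1},D_j]$. The sequence $(x_j)$ is non-increasing, and $j\le\hat k(d)$ if and only if $x_j^2\ge d$.

On a maximal interval where $x_j$ is constant, the sum of the terms $|X_j|^2-vx_j^2\delta_j$ is zero. It is non-positive over initial segments and non-negative over final segments. Therefore, for every function $f\ge0$,

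$$\sum_{j\le k}f(x_j)\big(|X_j|^2-vx_j^2\delta_j\big)\le0\le\sum_{k<j\le A}f(x_j)\big(|X_j|^2-vx_j^2\delta_j\big). \tag{4.2}$$

Next, let $0\le a_j\le a^*$ be monotone on $[0,k]$, or non-increasing on $(k,A]$. Its level sets $\{j:a_j>u\}$ are intervals to which (2.2) applies. Integrating in $u$ gives, over the range considered,

$$\sum_ja_j\big(|\xi_j|^2-v\delta_j\big)\le a^*e. \tag{4.3}$$

*The averaged estimator.* Its coefficients are $w_jX_j$, where $w_j=(1-x_j^{-2})_+$ for $j\le A$ and $w_j=0$ for $j>A$. We have $w_jX_j-\theta_j=\xi_j-(1-w_j)X_j$ and $(1-w_j)x_j\le1$. By (2.2) and (4.2),

$$\|wX-\theta\|_{[0,k]}\le\sqrt{vD_k+e}+\sqrt{vD_k}.$$

For $j>k$, use the identity

$$|w_jX_j-\theta_j|^2=w_j|\xi_j|^2+(1-w_j)|\theta_j|^2-w_j(1-w_j)|X_j|^2 .$$

Since $w_j(1-w_j)x_j^2=w_j$, (4.2) and (4.3) bound its sum over $j>k$ by $b_k+e$. Thus

$$\|wX-\theta\|^2\le b_k+4vD_k+5e. \tag{4.4}$$

*The randomized estimator.* Now let $w_j=(1-\kappa/(x_j^2+2x_j))_+$ for $j\le A$, and $w_j=0$ for $j>A$. The average of $\ell_{\hat k(T^2)}$ over $T$ is

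$$\sum_j\big\{w_j|\xi_j|^2+(1-w_j)|\theta_j|^2\big\}. \tag{4.5}$$

Let $x_*=\sqrt{C_*}-1\in(1,2)$, so that $x_*^2+2x_*=\kappa$.

For $j\le k$, put $y_j=x_j\vee x_*$. Then $1-w_j=\kappa/(y_j^2+2y_j)$ and

$$|\theta_j|^2\le(1+1/y_j)|X_j|^2+(1+y_j)|\xi_j|^2 .$$

After this substitution, the coefficient of $|\xi_j|^2$ in (4.5) is $1+\kappa/(y_j+2)$. It is monotone in $j$ and at most $3$. By (4.2) and (4.3), the terms $j\le k$ contribute at most

$$v\sum_{j\le k}\delta_j\big\{1+(1-w_j)(y_j^2+2y_j)\big\}+3e=C_*vD_k+3e .$$

For $j>k$ with $w_j>0$, put

$$y_j=x_j\wedge2,\qquad g_j=\frac{w_j}{(y_j-1)^2},\qquad a_j=\frac{w_jy_j}{y_j-1}.$$

Set $g_j=a_j=0$ when $w_j=0$. We need two facts.

First, $g_j\le\kappa+w_j$. This is clear for $x_j\ge2$. For $x_*<x_j<2$, it is equivalent to $\kappa\psi(x_j)\ge1$.

Second, $a_j$ is a non-decreasing function of $x_j$, bounded by $2$. For $x_j\ge2$ it equals $2w_j$. On $[x_*,2]$ it equals $(x^2+2x-\kappa)/(x^2+x-2)$ at $x=x_j$. The derivative of this ratio has the sign of $-x^2+(2\kappa-4)x+\kappa-4$. This concave function takes the positive values $3\kappa-9$ at $1$ and $5\kappa-16$ at $2$.

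Now use $|\theta_j|^2\ge(1-1/y_j)|X_j|^2-(y_j-1)|\xi_j|^2$, followed by (4.2) and (4.3):

$$\sum_{j>k}\big(w_j|\xi_j|^2-g_j|\theta_j|^2\big)\le\sum_{j>k}a_j\big(|\xi_j|^2-v\delta_j\big)\le2e .$$

Since $g_j+1-w_j\le C_*$, the terms $j>k$ of (4.5) contribute at most $C_*b_k+2e$. So (4.5) is at most $C_*G+5e$.

*Expectations.* We have $\mathbb E(\hat v)\le\bar s+\eta$ and $\bar s\ge r$. With Proposition 1, this gives

$$\mathbb E(G)\le(1+\eta/r)A\mathcal R_k,\qquad\mathbb E(e)\le2(\eta/r)A\mathcal R_k+c\ln^4A .$$

In (4.1), use $2\sqrt{Ge}\le\sqrt\eta\,G+e/\sqrt\eta$. Taking expectations in the three pathwise bounds and applying (1.2) proves the theorem. □

**Proof of Theorem 2.** Fix $k$. Let $m=\hat k(2)$, $I=(k\wedge m,k\vee m]$ and $G_l=b_l+\hat vD_l$. For every $l$,

$$\operatorname{crit}_2(l)+\|\theta\|^2=G_l-2\langle\theta,\xi\rangle_{[0,l]}+\eta D_l-Q_l .$$

Comparing $l=m$ with $l=k$ gives $G_m\le G_k+e_k+2|\langle\theta,\xi\rangle_I|$.

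Write $\theta=\theta^0+\zeta$, where $\theta^0=\mathbb E(\theta)$. Then $\mathbb E\|\zeta\|^2\le R^2V(Y)$ and $\|\theta^0\|^2\le R^2A$. For a deterministic interval $I'$, we have $\mathbb E\langle\theta^0,\xi\rangle_{I'}^2\le R\|\theta^0\|^2_{I'}$. Lemma 1, applied on each side of $k$, provides a variable $\Delta'$ with $\mathbb E(\Delta')\le c\ln^3A$ such that

$$|\langle\theta,\xi\rangle_I|\le\|\zeta\|\,\|\xi\|_I+\sqrt{\Delta'(1+\|\theta^0\|_I^2)}.$$

Here $\|\xi\|_I^2\le G_m+G_k+e_k$ and $\|\theta^0\|_I^2\le2(G_m+G_k+\|\zeta\|^2)$. Therefore

$$2|\langle\theta,\xi\rangle_I|\le\frac\varepsilon3(G_m+G_k)+e_k+\frac c\varepsilon\big(1+\Delta'+\|\zeta\|^2\big).$$

Since $\ell_m\le G_m+e_k$, we obtain

$$\ell_m\le(1+\varepsilon)G_k+4e_k+\frac c\varepsilon\big(1+\Delta'+\|\zeta\|^2\big).$$

Take expectations as in the previous proof. □

**Proof of Proposition 2.** Fix $\varepsilon\in(0,1)$ and put $k_0=\lfloor\varepsilon K\rfloor$. We prove (a), and prove (b) with the bound $(c_x\varepsilon+o(1))K$, where $c_x$ depends only on $x$. Letting $\varepsilon$ tend to zero slowly enough with $A$ then gives the proposition. Other constants may depend on $x$ and $\varepsilon$. We write $\mu_\pm=\pm x-1$, and omit the sign when it plays no role.

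*Step 1: a causal filter.* Let $E=\{\omega\in\mathbb R:|\omega|>\varepsilon\}$. We claim that there is a real $h\in C_c^\infty((0,\infty))$ whose transform $H(\omega)=\int h(t)e^{-2\pi\mathrm i\omega t}\mathrm dt$ satisfies

$$\int_E\Big(|H-\mu\mathbb 1_{[-1,1]}|+|H-\mu\mathbb 1_{[-1,1]}|^2\Big)\mathrm d\omega\le\varepsilon. \tag{4.6}$$

The Fourier transform of a non-zero $\mathbb L^2$ function supported on a half-line cannot vanish on an interval (Paley and Wiener 1934). It follows that the transforms of functions in $\mathbb L^2(0,\infty)$, restricted to $E$, are dense in $\mathbb L^2(E)$. Indeed, take a function orthogonal to all of them and extend it by zero. It vanishes on $[-\varepsilon,\varepsilon]$ and its inverse transform is supported on $(-\infty,0]$, so it is zero.

The functions $h+h'$, for $h\in C_c^\infty((0,\infty))$, are dense in $\mathbb L^2(0,\infty)$, because $f'=f$ has no non-zero solution in that space. Their transforms are $(1+2\pi\mathrm i\omega)H$. We can therefore make

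$$\big\|(1+2\pi\mathrm i\omega)(H-\mu\mathbb 1_{[-1,1]})\big\|_{\mathbb L^2(E)}$$

arbitrarily small. Replacing $h$ by its real part does not increase this norm. The Cauchy–Schwarz inequality gives (4.6).

*Step 2: a Gaussian pair.* Define

$$f_\pm=\big(|1+H_\mp|^2-|1+H_\pm|^2\big)_+ .$$

These functions are even, bounded and integrable, and $|1+H_\pm|^2+f_\pm$ does not depend on the sign. Neither does $|1+\mu_\pm\mathbb 1_{[-1,1]}|$, so (4.6) gives $\int_Ef_\pm\le c_x\varepsilon$.

Let $\beta$ be a two-sided Brownian motion. Let $\zeta$ be an independent centred stationary Gaussian process with spectral density $f(\cdot/K)$. Set

$$u(t)=\int Kh(K(t-t'))\,\mathrm d\beta(t')+\zeta(t).$$

For $\phi\in\mathbb L^2[0,1]$ and real $b$,

$$\mathbb E\Big|\int\phi u\,\mathrm dt-b\int\phi\,\mathrm d\beta\Big|^2=\int|\hat\phi(\omega)|^2\,\big(|H-b|^2+f\big)(\omega/K)\,\mathrm d\omega. \tag{4.7}$$

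Taking $b=-1$ shows that the law of $u\,\mathrm dt+\mathrm d\beta$ is the same for both signs.

Let $u_j=\int_0^1\varphi_ju\,\mathrm dt$ and $\beta_j=\int_0^1\varphi_j\,\mathrm d\beta$. Applying (4.7) to the functions $e^{2\pi\mathrm ijt}$ gives

$$\frac1K\mathbb E\big(\|u-\mu\beta\|^2_{(k_0,K]}+\|u\|^2_{(K,\infty)}\big)=\int\big(|H-\mu|^2+f\big)S_K+\int\big(|H|^2+f\big)S_K'. \tag{4.8}$$

Here $S_K(\omega)$ and $S_K'(\omega)$ are the sums of $\operatorname{sinc}^2(K\omega-j)$ over $k_0<|j|\le K$ and over $|j|>K$, with $\operatorname{sinc}y=\sin(\pi y)/(\pi y)$.

The sum over all $j\in\mathbb Z$ is $1$. Hence $S_K$ and $S_K'$ are bounded by $1$, and they converge almost everywhere to $\mathbb 1_{\varepsilon<|\omega|<1}$ and $\mathbb 1_{|\omega|>1}$. The first convergence also holds in $\mathbb L^1$, by Scheffé's lemma, since $\int S_K=2(K-k_0)/K$. So (4.8) converges to

$$\int_E\big(|H-\mu\mathbb 1_{[-1,1]}|^2+f\big)\le c_x\varepsilon .$$

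*Step 3: discretization.* Choose integers $q\to\infty$ so slowly that $q^{10}K^2=o(A)$ and $qK=o(V_A)$. Put

$$n=qK,\qquad I_i=\Big(\frac{i-1}n,\frac in\Big],\qquad\chi_i=\sqrt n\,\mathbb 1_{I_i}.$$

Let $\Pi$ be the orthogonal projection on the span of the $\chi_i$. For $y\in\mathbb R^n$, let $\bar y$ be the sequence of Fourier coefficients of $\sum_iy_i\chi_i$. Define

$$\vartheta_i=\int\chi_iu\,\mathrm dt,\qquad g_i=\int\chi_i\,\mathrm d\beta,\qquad Z_i=\vartheta_i+g_i,$$

$$\Psi(\vartheta,g)=\|\bar\vartheta-\mu\bar g\|^2_{(k_0,K]}+\|\bar\vartheta\|^2_{(K,\infty)} .$$

By Step 2, the law of $Z$ does not depend on the sign.

The process $K^{-1/2}u(\cdot/K)$ is stationary and mean-square continuous, and its law does not depend on $K$. Therefore $\mathbb E\sum_i\vartheta_i^2=O(K)$ and $\mathbb E\int_0^1(u-\Pi u)^2=o(K)$. Also,

$$\sum_{j\le K}\int_0^1|\varphi_j-\Pi\varphi_j|^2=O(K^3/n^2)=o(K). \tag{4.9}$$

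Since $\bar g_j=\int\Pi\varphi_j\,\mathrm d\beta$, Step 2 and the triangle inequality give

$$\mathbb E\,\Psi(\vartheta,g)\le(c_x\varepsilon+o(1))K. \tag{4.10}$$

For large $A$, the function $h$ vanishes on $(-\infty,1/q]$. Then $\vartheta_i$ involves only $\zeta$ and the increments of $\beta$ before time $(i-1)/n$. Gaussian regression on $g$ gives $\vartheta=Lg+\nu$, where $L$ is strictly lower triangular and $\nu$ is independent of $g$.

Substituting $g=Z-\vartheta$ recursively, we get $\vartheta_i=F_i(\nu,Z_1,\dots,Z_{i-1})$ for some linear maps $F_i$. Given $\nu,Z_1,\dots,Z_{i-1}$, the law of $Z_i$ is $\mathcal N(F_i,1)$. Finally, Minkowski's inequality gives $\mathbb E(\sum\vartheta_i^2)^3\le15(\mathbb E\sum\vartheta_i^2)^3$, so

$$\mathbb P\Big(\sum_i\vartheta_i^2>n\Big)=O(q^{-3}). \tag{4.11}$$

*Step 4: the counting processes.* We run the same recursion on transformed counts, which we again denote by $Z_i$. Let $a=A/(2n)$. Draw independently:

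- a vector $\nu$ with the law found in Step 3;
- $U_1,\dots,U_n$, uniform on $[-1/2,1/2)$;
- $\sigma_1,\dots,\sigma_n$, with density $\varpi(\sigma)=q\cos^2(\pi q(\sigma-1)/2)$ on $|\sigma-1|\le1/q$.

Set $s=\sigma_i^2$ on $I_i$. The randomness of $s$ prevents $Y$ from revealing the feedback.

Suppose that $Z_1,\dots,Z_{i-1}$ have been constructed. Put

$$t_i=F_i\,\mathbb 1\Big\{\sum_{l\le i}F_l^2\le n\Big\},\qquad\tau_i=\frac{t_i}{2\sqrt a}.$$

On every path, $\sum_it_i^2\le n$ and $|\tau_i|\le n/\sqrt{2A}=o(1/q)$. Let $z_i$ be the solution in $[1/2,2]$ of

$$z_i+\tau_iz_i^2=\sigma_i .$$

For large $A$ it is unique, and $|z_i-1|\le2/q$. On $I_i$, set

$$Y=\big\lceil A/(2z_i^4)\big\rceil,$$

and let $N$ run at rate $sY$. The number $N_i$ of points in $I_i$ is conditionally Poisson, with mean $\lambda_i=sY/n\asymp a$. With $\Gamma(y)=2\operatorname{sgn}(y)\sqrt{|y|}$, define

$$Z_i=\Gamma(N_i+U_i)-2\sqrt a/z_i .$$

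On $I_i$ we have $\sqrt{Y/n}=\sqrt a/z_i^2+O((nA)^{-1/2})$. The equation for $z_i$ then yields

$$2\sqrt{\lambda_i}=2\sqrt a/z_i+t_i+O\big((nA)^{-1/2}\big), \tag{4.12}$$

$$s\sqrt{Y/n}=\sqrt a\,(1+\tau_iz_i)^2+O\big((nA)^{-1/2}\big)=\sqrt a+t_i+O\big(|t_i|/q+(nA)^{-1/2}\big). \tag{4.13}$$

Conditionally on $(\nu,U,\sigma)$, the function $s$ is deterministic and $Y$ is a function of the past of $N$. Both $|s-1|$ and $|2Y/A-1|$ are $O(1/q)$. By (4.13), on every path,

$$\int_0^1\big(\sqrt Y-\sqrt{A/2}\,/s\big)^2\mathrm dt=O(n).$$

So the conditional value of $V(Y)$ is $O(n)=o(V_A)$. We have thus defined a prior on $\mathcal P_A(\alpha_A,V_A)$, with $\alpha_A=O(1/q)$.

*Step 5: proof of (a).* Write $\mathsf H^2(P,P')=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dP'})^2$. Theorem 4 of Brown *et al.* (2004) states the following. If $P$ is a Poisson variable with mean $\lambda$, and $U$ is independent and uniform on $[-1/2,1/2)$, then for all real $m$,

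$$\mathsf H^2\big(\mathcal L(\Gamma(P+U)),\mathcal N(m,1)\big)\le\frac c\lambda+\frac{(2\sqrt\lambda-m)^2}2, \tag{4.14}$$

where $c$ is universal.

Reveal the variables in the order $\nu,z_1,Z_1,\dots,z_n,Z_n$. Given the preceding variables, $z_i$ has density $\varpi(z+\tau_iz^2)(1+2\tau_iz)$, supported in $|z-1|\le2/q$. The function $\sqrt\varpi$ is bounded by $\sqrt q$ and has Lipschitz constant $O(q^{3/2})$. So the squared Hellinger distance between this density and $\varpi$ is $O(q^2t_i^2/a)$.

Given $z_i$ as well, (4.12) and (4.14) show that the law of $Z_i$ is within $O(1/a)$ of $\mathcal N(t_i,1)$ in squared Hellinger distance. Along every path, these $2n$ conditional distances add up to at most

$$\gamma=cq^2n/a=O(q^4K^2/A)=o(q^{-6}).$$

The squared distance between the joint laws is then also at most $\gamma$. This follows by induction on the number of variables: if the first squared distance is $\gamma_1$, the joint affinity is at least $(1-\gamma_1/2)(1-(\gamma-\gamma_1)/2)\ge1-\gamma/2$.

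Let $\mathbb G_\pm$ be the law under which $(\nu,Z)$ is as in Step 3, and the $z_i$ form an independent sample from $\varpi$. The comparison law just used has $t_i$ in place of $F_i$, so it coincides with $\mathbb G_\pm$ on $\{\sum_iF_i^2\le n\}$. By (4.11),

$$\big\|\mathcal L_{\mathbb P_\pm}(\nu,z,Z)-\mathbb G_\pm\big\|_{\rm TV}=O(q^{-3}). \tag{4.15}$$

The pair $(z,Z)$ has the same law under $\mathbb G_+$ and $\mathbb G_-$. Under $\mathbb P_\pm$, it determines $Y$ and the counts $N_i$ by the same map for both signs. Given $(z,Z)$, the points of $N$ are uniform within their cells. This proves (a).

*Step 6: proof of (b).* Under $\mathbb P_\pm$, put

$$g_i'=Z_i-t_i,\qquad g_i''=\int\chi_i\,\mathrm dW=\sigma_i\frac{N_i-\lambda_i}{\sqrt{\lambda_i}} .$$

We have $|\Gamma(N_i+U_i)-2\sqrt{N_i}|\le2(N_i+1)^{-1/2}$ and

$$2\sqrt{N_i}-2\sqrt{\lambda_i}-\frac{N_i-\lambda_i}{\sqrt{\lambda_i}}=-\frac{(\sqrt{N_i}-\sqrt{\lambda_i})^2}{\sqrt{\lambda_i}},\qquad|\sqrt{N_i}-\sqrt{\lambda_i}|\le\frac{|N_i-\lambda_i|}{\sqrt{\lambda_i}} .$$

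A Poisson variable $P$ with mean $\lambda$ satisfies $\mathbb E(P+1)^{-1}\le1/\lambda$ and $\mathbb E(P-\lambda)^4=\lambda+3\lambda^2$. Together with (4.12), this gives $\mathbb E_\pm(g_i'^4)=O(1)$ and

$$\mathbb E_\pm\sum_i(g_i'-g_i'')^2=O(n/q^2+n/a)=o(K). \tag{4.16}$$

In particular, $\mathbb E_\pm\Psi(t,g')^2=O(n^2)$. By (4.11) and (4.15), we can couple $(t,g')$ with the Gaussian pair $(\vartheta,g)$ so that they differ with probability $O(q^{-3})$. The Cauchy–Schwarz inequality and (4.10) give

$$\mathbb E_\pm\Psi(t,g')\le\mathbb E\,\Psi(\vartheta,g)+O(nq^{-3/2})\le(c_x\varepsilon+o(1))K .$$

It remains to replace $(\bar t,\bar g')$ by $(\theta,\xi)$. The constant term in (4.13) affects only frequency zero, so

$$\|\theta-\bar t\,\|^2_{[1,\infty)}=O(n/q^2+1/A)=o(K).$$

Moreover, $\xi_j-\bar g_j''=\int(\varphi_j-\Pi\varphi_j)\,\mathrm dW$. Hence (4.9) and (4.16) give $\mathbb E_\pm\|\xi-\bar g'\|^2_{[0,K]}=o(K)$. The triangle inequality finishes the proof. □

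**Proof of Theorem 3.** Choose integers $K$ with $\rho_A=o(K)$ and $K=o(V_A\wedge\sqrt A)$. Apply Proposition 2, with a value of $x$ to be chosen.

Since $\mathbb E_\pm\|\xi\|^2_{(k_0,K]}=2K+o(K)$, property (b) gives

$$\mathbb E_\pm(b_K)=o(K),\qquad\mathbb E_\pm(b_{k_0})=2K(x\mp1)^2+o(K). \tag{4.17}$$

Average (1.3) over the priors, using $k=K$ and $k=k_0$:

$$\limsup\frac A{2K}\,\mathbb E_\pm\|s-\check s\|^2_{\rm rand}\le C\min\{1,(x\mp1)^2\}. \tag{4.18}$$

Under both mixtures, $\bar s\to1$ and $\mathbb E_\pm(\hat v_0-\bar s)^2=O(1/A)$. So $\hat v_0$ and $\hat v$ tend to $1$ in probability. Proposition 1 gives $\Delta=o_P(K)$. Thus, uniformly in $k\le A$,

$$\big|\,\|\xi\|^2_{[0,k]}-D_k\big|\le o_P(1)\,(D_k+K). \tag{4.19}$$

Let $p_k$ be $k/K$ truncated to $[0,1]$. By (b) and (4.19), uniformly in $k\le K$,

$$\frac{\|X\|^2_{(k\vee k_0,K]}}{2K}=x^2(1-p_k)+o_P(1),\qquad\frac{\|\theta\|^2_{(k\vee k_0,K]}}{2K}=(x\mp1)^2(1-p_k)+o_P(1). \tag{4.20}$$

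Hence $\ell_k/(2K)\ge p_k+(x\mp1)^2(1-p_k)-o_P(1)$, uniformly in $k\le A$. The loss is non-negative and $p_k$ is bounded. So, for every selection rule $\check k$,

$$\frac A{2K}\,\mathbb E_\pm\|s-\hat s_{\check k}\|^2_{\rm rand}\ge\mathbb E_\pm\big[p_{\check k}+(x\mp1)^2(1-p_{\check k})\big]-o(1). \tag{4.21}$$

(i) First take $x>1\vee\sqrt d$ and work under $\mathbb P_+$. By (4.20), uniformly in $k\le K$,

$$\operatorname{crit}_d(k)-\operatorname{crit}_d(K)\ge2K\big[(x^2-d)(1-p_k)-o_P(1)\big].$$

So $p_{\hat k(d)}\to1$ in probability, and (4.18) and (4.21) give $1\le C(x-1)^2$. Letting $x$ decrease to $1\vee\sqrt d$ shows that $d>1$ and $C\ge(\sqrt d-1)^{-2}$.

Next take $x<\sqrt d$ and work under $\mathbb P_-$. For $k>K$, (4.19) and $b_K=o_P(K)$ give

$$\operatorname{crit}_d(k)-\operatorname{crit}_d(K)\ge(d-1-o_P(1))(D_k-D_K)-o_P(K).$$

Combining this with (4.20), we have, uniformly in $k\ge k_0$,

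$$\operatorname{crit}_d(k)-\operatorname{crit}_d(k_0)\ge2K\big[(d-x^2)p_k-o_P(1)\big].$$

So $p_{\hat k(d)}\to0$ in probability, and $C\ge(1+x)^2$. Let $x$ increase to $\sqrt d$.

(ii) Take $x=2/\sqrt3$. By (a), $\mathbb E_+(p_{\check k})$ and $\mathbb E_-(p_{\check k})$ have a common limit $p$ along a subsequence. Then (4.18) and (4.21) give

$$p+(1-p)(x-1)^2\le C(x-1)^2,\qquad p+(1-p)(x+1)^2\le C .$$

Equivalently,

$$p\le(C-1)\frac{(x-1)^2}{x(2-x)},\qquad1-p\le\frac{C-1}{x(x+2)} .$$

Adding these gives $1\le(C-1)\psi(x)=(C-1)/\kappa$, that is, $C\ge C_*$.

(iii) Take $x=1$ and $I=(k_0,K]$. Let $\check\theta$ be the Fourier coefficients of $\check s\sqrt Y$, so that $A\|s-\check s\|^2_{\rm rand}=\|\theta-\check\theta\|^2$.

Under $\mathbb P_+$, the assumed inequality with $k=k_0$ and (4.17) give $\mathbb E_+\|\theta-\check\theta\|^2=o(K)$, whatever $C'$ is. Since $\mathbb E_+\|\theta\|_I^2=o(K)$, we get $\|\check\theta\|_I^2=o_P(K)$. This quantity is a statistic, so by (a) it is also $o_P(K)$ under $\mathbb P_-$.

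Under $\mathbb P_-$, however, (4.20) gives $\|\theta\|_I^2=8K+o_P(K)$. Hence $\mathbb E_-\|\theta-\check\theta\|^2\ge8K-o(K)$. The assumed inequality with $k=K$ bounds the same quantity by $2CK+o(K)$. Therefore $C\ge4$. □

*Remark.* Part (i) uses only property (b). That property remains true if every $\sigma_i$ is set equal to $1$: omit the variables $z_i$ from the comparison in Step 5, and leave Step 6 unchanged. The lower bound $C(d)$ thus holds already for the constant intensity $s\equiv1$.
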